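\documentclass[11pt,leqno]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algorithm}{Algorithm}[section]

\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Chat}{\widehat{\mathbf{C}}}
\newcommand{\bhat}{\widehat{\mathbf{b}}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\pp}{\mathbf{p}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
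\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\abs}{\mathrm{abs}}
\newcommand{\hub}{\mathrm{hub}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{\Large Multi-Step Control of Discrete-Time LTI Systems using Stochastic Ensemble Systems: Dimension-Free, Nearly Optimal Rates under Column Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent\textbf{Mandal, Khajenejad and Mart\'inez showed how to steer an unknown discrete-time linear time-invariant (DLTI) system by averaging the controls of a stochastic ensemble system. Their result requires one time step, a known input matrix, and that every run reach its target. We show that this averaging can fail in two steps, and we replace it by a convex program that needs none of the three hypotheses. When its penalty is tuned to the convergence rate of the ensemble, the program characterizes reachability and attains the least possible terminal error in the limit. For ensembles generated by independent Bernoulli sampling of the columns, and given a bound on the growth of the powers of the state matrix, we bound the Euclidean terminal error independently of the state dimension and without a controllability assumption. We also prove a lower bound for all control rules. For normalized systems, horizons $K\ge4$, and small error and failure probability, the two bounds determine the sample complexity, in the worst case over state dimensions, up to a factor $O(\log K)$. They determine it up to universal constants when the failure probability is at most $1/K$. The dependence on $K$ is explicit, and passes from linear to quadratic as the absolute column sums of the state matrix grow past one.}

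\medskip
\noindent\textbf{Keywords \textemdash\ Reachability, sample complexity, stochastic ensemble system.}
\end{abstract}

\section{Introduction}

A large interconnected system is often known only through random realizations of its parameters, each of which is a poor model by itself. The stochastic ensemble systems of \cite{MKM} describe this situation. The basic questions are how to turn the realizations into an input that steers the true system, and how many realizations this takes.

\paragraph{Literature Review}
Ensemble control \cite{LK} and averaged control \cite{Z} seek one input for a known family of systems. In \cite{MKM}, the family instead approximates a single unknown DLTI system. The control result of that work, \cite[Lemma 3.2]{MKM}, assumes that the input matrix is known and that every run can be steered to its target in one step. A weighted average of the controls of the runs then steers the DLTI system in the limit. For Bernoulli sampling, \cite[Lemma 4.2]{MKM} adds a tail bound with a dimension-dependent constant. Longer horizons and sampled input matrices are left open.

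Related guarantees exist for other data models. Optimal controls of randomly split continuous-time dynamics converge as the time grid is refined \cite{VZ}. For noisy trajectory data, there are upper bounds for regulation \cite{DMMRT} and open-loop steering \cite{SK}, as well as hardness results \cite{TZMMP}. The bounds in these three works depend on the state dimension.

The runs of a Bernoulli ensemble are the signed random walks of Ulam and von Neumann \cite{FL}, whose variance can grow exponentially with time. Letting walkers of opposite sign cancel is a known remedy \cite{BTA}, and dimension-free bounds for randomly sparsified iterations with exact access to columns appear in \cite{WW}. For stochastic matrices, Bernoulli sampling is the generative model of reinforcement learning, where sharp horizon dependence follows from a total variance argument \cite{AMK,LWCC}. For general matrices, \cite[Theorem 5.1]{HNTW} bounds the error of a random product through spectral norms. Here that bound carries the $K$th power of the spectral norm of the state matrix, which can be exponentially large even for a stochastic matrix.

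\paragraph{Contributions}
We i) show that averaging the controls of the runs can fail in two steps (Remark \ref{rem:fail}), and ii) extend \cite[Lemma 3.2]{MKM} to every horizon and to an unknown input matrix, with a necessary and sufficient condition for reachability, using a suitably tuned convex program (Theorem \ref{thm:general}). Our main results concern Bernoulli sampling with independent columns and a known growth bound. For this model we iii) bound the terminal error independently of the state dimension (Theorem \ref{thm:upper}), and iv) prove a lower bound with the same horizon factor (Theorem \ref{thm:lower}).

To state the outcome, let the state matrix have absolute column sums at most $g\ge1$, and let the columns of its first $K\ge4$ powers have Euclidean norm at most one. Suppose that there are $m$ inputs, that the target is reachable, and that the remaining data are normalized. Then the number of samples needed for a small error $\varepsilon$ with small failure probability $\delta$, in the worst case over state dimensions, lies between constant multiples of
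\[
\frac{h_K^2}{\varepsilon^2}\log\frac m\delta
\quad\text{and}\quad
\frac{h_K^2}{\varepsilon^2}\log\frac{Km}\delta,
\qquad\text{where}\quad
h_K=g\sum_{s=0}^{K-1}\min\Big\{1,\frac{g^s}{T}\Big\}^{1/2}
\]
and $T$ is the largest integer in $[1,K]$ with $g^{T-1}\le2$ (Corollary \ref{cor:complexity}). The convex program and the median step that we use are standard tools. To our knowledge, the variance bound for signed matrices that produces $h_K$, and the systems that show this factor to be necessary for steering, are new.

\paragraph{Notations}
The Euclidean norm is $\|\cdot\|$, the maximum norm is $\|\cdot\|_\infty$, and $\ee_j$ is the $j$th coordinate vector. The map $\abs$ takes entrywise absolute values. As in \cite{MKM}, $\gamma(\z):=\sum_i|\z_i|$ for a vector and $\gamma(\mathbf M):=\max_j\gamma(\mathbf M\ee_j)$ for a matrix. Logarithms are natural, $\KL$ is the Kullback--Leibler divergence, and $\asymp$ denotes equality up to constant factors. Empty sums are zero and $0^0=1$.

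\section{Problem Formulation}

The system to be controlled is
\begin{equation}\label{eq:dlti}
\x(k+1)=\A\x(k)+\B\uu(k),\qquad \x(0)=\x_0,
\end{equation}
with $\A\in\real^{n\times n}$ and $\B\in\real^{n\times m}$. Fix a horizon $K\ge1$ and a target $\x_f\in\real^n$. The \emph{terminal error} of an input sequence $\uu=(\uu(0),\dots,\uu(K-1))$ is
\[
\Err(\uu):=\|\x(K)-\x_f\|=\Big\|\sum_{k=0}^{K-1}\A^k\B\,\uu(K-1-k)-\bb\Big\|,
\qquad \bb:=\x_f-\A^K\x_0 .
\]
Let $\Err^*:=\min_\uu\Err(\uu)$, so that $\x_f$ is reachable from $\x_0$ in $K$ steps exactly when $\Err^*=0$. The data $\A,\B,\x_0,\x_f$ are available only in the following sense.

\begin{definition}[Stochastic ensemble approximation \cite{MKM}]\label{def:approx}
A uniformly bounded sequence $\{\mathbf M^{(s)}\}_{s\ge1}$ of independent random matrices or vectors is a stochastic ensemble approximation of $\mathbf M$ if, for some convex weights depending on $N$, the means $\overline{\mathbf M}:=\sum_{s=1}^Nw_s\mathbf M^{(s)}$ converge to $\mathbf M$ in probability as $N\to\infty$.
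\end{definition}

\begin{assumption}\label{ass:general}
We are given mutually independent stochastic ensemble approximations of $\A$, $\B$, $\x_0$ and $\x_f$, together with their weights.
\end{assumption}

\begin{definition}[Runs and sample reachability]
A \emph{run} is the time-varying system obtained from \eqref{eq:dlti} by choosing one realization of $\x_0$, one of $\x_f$, and one of $\A$ and of $\B$ at each time step. The runs form the \emph{stochastic ensemble system}. The target is \emph{sample reachable in $K$ steps} if every run admits an input that takes its initial state to its target at time $K$.
\end{definition}

\begin{problem}
Under Assumption \ref{ass:general}, characterize $K$-step reachability for \eqref{eq:dlti} in terms of the ensemble. Compute from $N$ realizations an input whose terminal error approaches $\Err^*$, and determine how large $N$ must be.
\end{problem}

We first explain why the one-step method does not answer this problem.

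\begin{remark}[Averaging the controls fails in two steps]\label{rem:fail}
Let $K=2$, and let $\B=(1,1)^\top$, $\x_0=\zero$ and $\x_f=\ee_1$ be known. Let $\A^{(s)}$ equal $[\ee_1\ \zero]$ with probability $p\in(0,1)$ and $[\ee_2\ \zero]$ otherwise, and let $\A$ be its mean. Every run reaches $\x_f$ with a unique input, which is $(1,0)$ or $(-1,1)$. The true system satisfies $\x_1(2)-\x_2(2)=(2p-1)\uu(0)$.

If $p=1/2$, then $\A\B=\B/2$, so $\x_f$ is not reachable at any horizon although it is sample reachable. If $p\ne1/2$, then $\x_f$ is reachable. However, every convex combination of the controls of the runs has $|\uu(0)|\le1$, and hence has terminal error at least $(1-|2p-1|)/\sqrt2$.
\end{remark}

\section{Multi-Step Control using Stochastic Ensemble Systems}

In view of Remark \ref{rem:fail}, we average the responses of the runs and choose the input afterwards. Let $\Chat_k$ estimate $\A^k\B$ and let $\bhat$ estimate $\bb$. Given penalties $\lambda_0,\dots,\lambda_{K-1}$ that are all positive or all zero, set
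\begin{equation}\label{eq:program}
\begin{aligned}
\Lambda(\uu)&:=\sum_{k=0}^{K-1}\lambda_k\,\gamma(\uu(K-1-k)),\\
J(\uu)&:=\Big\|\sum_{k=0}^{K-1}\Chat_k\uu(K-1-k)-\bhat\Big\|+2\Lambda(\uu).
\end{aligned}
\end{equation}
The convex function $J$ attains its minimum, and we let $\vv$ be its minimizer of least norm. Such penalties are the standard protection against columnwise uncertainty in regression \cite{XCM,RT}, and the next lemma is the usual argument.

\begin{lemma}[From responses to controls]\label{lem:oracle}
Suppose that $\|(\Chat_k-\A^k\B)\ee_j\|\le\lambda_k$ for all $k,j$, and that $\|\bhat-\bb\|\le\beta$. Then, for every input sequence $\uu$,
\[
\Err(\vv)+\Lambda(\vv)-\beta\le J(\vv)\le\Err(\uu)+3\Lambda(\uu)+\beta .
\]
\end{lemma}

\begin{proof}
By the triangle inequality, the norm in $J(\uu)$ differs from $\Err(\uu)$ by at most $\Lambda(\uu)+\beta$. Apply this at $\vv$ and at $\uu$, and use $J(\vv)\le J(\uu)$.
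\end{proof}

\begin{theorem}[Reachability and control for every horizon]\label{thm:general}
Under Assumption \ref{ass:general}, take $\Chat_k=\overline\A^{\,k}\overline\B$ and $\bhat=\overline\x_f-\overline\A^{\,K}\overline\x_0$. There are deterministic numbers $\lambda^{(N)}\ge0$ with
\begin{equation}\label{eq:tuning}
\lambda^{(N)}\to0,\qquad
\Pb\Big(\max_{k,j}\|(\Chat_k-\A^k\B)\ee_j\|>\lambda^{(N)}\Big)\to0 .
\end{equation}
For any such sequence, the choice $\lambda_k=\lambda^{(N)}$ gives $\Err(\vv)\to\Err^*$ and $J(\vv)\to\Err^*$ in probability. In particular, $\x_f$ is reachable from $\x_0$ in $K$ steps if and only if $J(\vv)\to0$ in probability.
\end{theorem}

\begin{proof}
By continuity, the maximum in \eqref{eq:tuning} and $\beta:=\|\bhat-\bb\|$ tend to zero in probability. Thus every sequence that decreases to zero slowly enough satisfies \eqref{eq:tuning}. Fix $\uu$ with $\Err(\uu)=\Err^*$. With probability tending to one, Lemma \ref{lem:oracle} gives
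\[
\Err^*\le\Err(\vv)\le J(\vv)+\beta\le\Err^*+3\Lambda(\uu)+2\beta .
\]
Since $\Lambda(\uu)\to0$, both limits follow.
\end{proof}

This contains the one-step result. If $K=1$ and $\B$ is known, then $\lambda^{(N)}=0$ is admissible. If the target is also sample reachable, the average of the controls of the runs, with products of the weights in Definition \ref{def:approx}, makes $J$ vanish. It is therefore a minimizer, and the proof applies to every minimizer.

In general, choosing $\lambda^{(N)}$ requires information on how fast the ensemble converges. The next section gives explicit choices for sampled ensembles.

\section{On Rates for Ensemble Systems Generated through Sampling}

We use the Bernoulli scheme of \cite[Lemma 4.1]{MKM}, applied to columns.

\begin{definition}[Column sampling]
A \emph{sample} of a vector $\z\ne\zero$ equals $\gamma(\z)\,\mathrm{sign}(\z_i)\,\ee_i$ with probability $|\z_i|/\gamma(\z)$. A sample of $\zero$ is $\zero$. A sample of a matrix consists of independent samples of its columns.
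\end{definition}

\begin{assumption}\label{ass:sampling}
We are given $N$ samples of each of $\A,\B,\x_0,\x_f$, all independent. We also know numbers $\rho>0$, $g\ge1$ and $\kappa\ge1$ such that
\begin{equation}\label{eq:class}
\gamma(\A)\le g\rho,\qquad
\|\A^r\ee_j\|\le\kappa\rho^r\quad\text{for all $j$ and }0\le r\le K .
\end{equation}
\end{assumption}

Samples are unbiased, and one sample reveals the value of $\gamma$. Condition \eqref{eq:class} excludes no system, since it holds with $g=\kappa=1$ for any $\rho\ge\gamma(\A)$. It is most useful when $\rho$ is the true growth rate of the responses. The ratio $g$ then measures how much faster a single run can grow.

\begin{definition}[Horizon factor]\label{def:h}
For $k\ge1$, let $T=T_k$ be the largest integer in $[1,k]$ with $g^{T-1}\le2$, and put
\[
a_s:=\min\{1,g^s/T\}^{1/2},\qquad
\sigma:=\sum_{s=0}^{k-1}a_s,\qquad
h_k:=g\sigma,\qquad H_k:=\rho^kh_k .
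\]
Also put $h_0=H_0=1$.
\end{definition}

The sequence $a_s$ is nondecreasing, and
\begin{equation}\label{eq:basic}
T^{-1/2}\le a_s\le1,\qquad \sigma\ge k/\sqrt T\ge\sqrt k,\qquad a_s\sigma\ge1 .
\end{equation}

\subsection{Averaging the Runs with Unequal Batches}

The following procedure estimates $\A^k\z$, for $0\le k\le K$, from $L$ samples of $\z$ and $L$ samples of $\A$, all independent.

\begin{algorithm}[Batched response]\label{alg:response}
Let $\y(0)$ be the mean of the samples of $\z$.
\begin{enumerate}
\item If $k=0$, return $\y(0)$. If $k\ge1$ and $L<65\kappa^2h_k^2$, return $\zero$.
\item Otherwise, form disjoint batches of samples of $\A$, of sizes $L_s=\lfloor La_s/\sigma\rfloor$ for $0\le s<k$. Let $\overline\A_s$ be the mean of batch $s$.
\item Compute $\y(s+1)=\overline\A_s\y(s)$ and return $\y(k)$.
\end{enumerate}
\end{algorithm}

The vector $\y(k)$ is the uniform average over all unforced runs that draw their $s$th matrix from batch $s$. Our analysis combines the martingale decomposition of a random product, as in \cite{HNTW}, with a telescoping of variances in the spirit of \cite{AMK}. For $g>1$, telescoping over the whole horizon loses an exponential factor. We therefore telescope over blocks of about $T$ steps, and we control each coordinate of $\y(s)$ by the unsigned dynamics.

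\begin{lemma}[Variance of the batched response]\label{lem:variance}
Under \eqref{eq:class}, the output $\y$ of Algorithm \ref{alg:response} satisfies
\[
\Ex\|\y-\A^k\z\|^2\le\frac{65\,\kappa^4H_k^2\,\gamma(\z)^2}{L}.
\]
\end{lemma}

\begin{proof}
The cases $\z=\zero$ and $k=0$ hold because each sample of $\z$ has norm $\gamma(\z)$. Otherwise, rescale $\A$, $\z$ and their samples so that $\rho=\gamma(\z)=1$. Then $\|\A^t\z\|\le\kappa$ for $t\le k$, which proves the claim when $L<65\kappa^2h_k^2$. Assume from now on that $L\ge65\kappa^2h_k^2$.

\emph{Step 1: blocks.} Partition $\{0,\dots,k-1\}$ into intervals $I$ with lengths between $T$ and $2T-1$. Let $a_I$ be the value of $a_s$ at the first point of $I$. By \eqref{eq:basic}, $La_s/\sigma\ge L/\sigma^2\ge1$ and $Ta_I^2\ge1$. Hence
\begin{equation}\label{eq:blocks}
L_s\ge\frac{La_I}{2\sigma}\quad(s\in I),\qquad
\sum_I\frac1{a_I}\le\sum_ITa_I\le\sigma,\qquad
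g^{|I|}\le g^{2T-1}\le4g .
\end{equation}
Let $\pp(s):=\abs(\A)^s\abs(\z)$, so that $\abs(\A^s\z)\le\pp(s)$ entrywise and $\gamma(\pp(s))\le g^s$. We prove by induction that
\begin{equation}\label{eq:induction}
\Ex\,\y_j(s)^2\le2\kappa\,\pp_j(s)\quad\text{for all }j,
\qquad \Ex\|\y(s)\|^2\le2\kappa^2 .
\end{equation}
Fix $0\le t\le k$ and assume \eqref{eq:induction} for all $s<t$. For $t=0$ this assumes nothing.

\emph{Step 2: variance decomposition.} Let $\W$ be a deterministic matrix with $n$ columns, and let $\mathbf S$ be a sample of $\A$. Define
\[
q_r(j):=\|\W\A^r\ee_j\|^2,\quad
\omega_r(j):=\Ex\|\W\A^r(\mathbf S-\A)\ee_j\|^2,\quad
Q_s:=\sum_j\pp_j(s)\,q_{t-s}(j).
\]
The sampling rule gives
\begin{equation}\label{eq:onestep}
0\le\omega_r(j)=\gamma(\A\ee_j)\sum_i|\A_{ij}|\,q_r(i)-q_{r+1}(j).
\end{equation}
In the identity
\[
\y(t)-\A^t\z=\A^t(\y(0)-\z)+\sum_{s<t}\A^{t-1-s}(\overline\A_s-\A)\y(s),
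\]
the terms are martingale differences. In particular, $\Ex\,\y(t)=\A^t\z$. Given $\y(s)$, the columns of $\overline\A_s-\A$ are independent and centered. Therefore
\begin{equation}\label{eq:decomp}
\begin{aligned}
\Ex\|\W(\y(t)-\A^t\z)\|^2
&\le\frac{Q_0}L+\sum_{s<t}\frac1{L_s}\sum_j\Ex[\y_j(s)^2]\,\omega_{t-1-s}(j)\\
&\le\frac{Q_0}L+\frac{2\sigma}L\sum_I\frac{V_I}{a_I},
\end{aligned}
\end{equation}
where $V_I:=\sum_{s\in I,\,s<t}\sum_j\Ex[\y_j(s)^2]\,\omega_{t-1-s}(j)$.

\emph{Step 3: telescoping in a block.} Multiplying \eqref{eq:onestep} by $\pp_j(s)$ and summing over $j$ gives
\[
0\le\sum_j\pp_j(s)\,\omega_{t-1-s}(j)\le gQ_{s+1}-Q_s .
\]
Suppose that $\{s\in I:s<t\}$ is nonempty, and write it as $\{s_0,\dots,s_1-1\}$. By \eqref{eq:induction}, $g\ge1$ and \eqref{eq:blocks},
\begin{equation}\label{eq:telescope}
V_I\le2\kappa\sum_{s=s_0}^{s_1-1}g^{s-s_0}(gQ_{s+1}-Q_s)
\le2\kappa g^{s_1-s_0}Q_{s_1}\le8\kappa g\,Q_{s_1}.
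\end{equation}

\emph{Step 4: the coordinate bound.} Take $\W=\ee_i^\top$. Then $q_r(j)=(\A^r)_{ij}^2\le\kappa(\abs(\A)^r)_{ij}$, so $Q_s\le\kappa\,\pp_i(t)$ for every $s\le t$. By \eqref{eq:blocks}, \eqref{eq:decomp} and \eqref{eq:telescope},
\[
\mathrm{Var}(\y_i(t))\le\frac{\kappa+16\kappa^2g\sigma^2}{L}\,\pp_i(t)
\le\frac{17\kappa^2h_k^2}L\,\pp_i(t)\le\pp_i(t).
\]
Since $(\A^t\z)_i^2\le\kappa\,\pp_i(t)$, the first part of \eqref{eq:induction} holds at time $t$.

\emph{Step 5: the norm bound.} Take $\W$ to be the identity, so that $q_r(j)\le\kappa^2$ and $Q_s\le\kappa^2g^s$. Since $g^{s_1}\le4g^{s_0+1}$, inequality \eqref{eq:telescope} gives $V_I\le32\kappa^3g^2g^{s_0}$. On the other hand, \eqref{eq:onestep} gives $\omega_r(j)\le g^2\kappa^2$, so the second part of \eqref{eq:induction} gives $V_I\le4\kappa^4g^2T$. Together,
\[
V_I\le32\kappa^4g^2\min\{g^{s_0},T\}=32\kappa^4g^2\,Ta_I^2 .
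\]
By \eqref{eq:decomp} and \eqref{eq:blocks},
\[
\Ex\|\y(t)-\A^t\z\|^2\le\frac{\kappa^2+64\kappa^4g^2\sigma^2}L
\le\frac{65\kappa^4h_k^2}L\le\kappa^2 .
\]
This yields the second part of \eqref{eq:induction} at time $t$ and closes the induction. At $t=k$ it is the claimed bound.
\end{proof}

\subsection{Error of the Computed Control}

We now combine Lemma \ref{lem:variance} with the median selection rule of \cite{NY,HS}.

\begin{algorithm}[Multi-step control]\label{alg:control}
Given $\delta\in(0,1)$, put
\[
\ell:=\log\frac{Km+2}\delta,\qquad G:=\lceil8\ell\rceil,\qquad
\nu:=206\,\kappa^2\sqrt{\ell/N}.
\]
\begin{enumerate}
\item Form $G$ disjoint groups, each with $L=\lfloor N/G\rfloor$ samples of each of $\A,\B,\x_0,\x_f$.
\item Consider the $Km+2$ vectors $\x_f$, $\A^K\x_0$ and $\A^k\B\ee_j$, for $0\le k<K$ and $1\le j\le m$. Estimate each of them once per group by Algorithm \ref{alg:response}.
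\item For each vector, center at each of its $G$ estimates the smallest closed ball containing more than $G/2$ of them. Keep an estimate whose ball has the least radius.
\item Assemble $\Chat_k$ and $\bhat$ from the retained estimates. Return the minimizer $\vv$ of \eqref{eq:program} with $\lambda_k=\nu H_k\gamma(\B)$.
\end{enumerate}
\end{algorithm}

\begin{theorem}[Dimension-free terminal error]\label{thm:upper}
Let Assumption \ref{ass:sampling} hold and let $N\ge G$. With probability at least $1-\delta$, the output of Algorithm \ref{alg:control} satisfies, for all input sequences $\uu$ simultaneously,
\begin{equation}\label{eq:main}
\Err(\vv)+\Lambda(\vv)\le\Err(\uu)
+\nu\Big[2\gamma(\x_f)+2H_K\gamma(\x_0)
+3\gamma(\B)\sum_{k=0}^{K-1}H_k\,\gamma(\uu(K-1-k))\Big].
\end{equation}
\end{theorem}

\begin{proof}
Fix one of the $Km+2$ vectors, write it as $\A^k\z$, and let $R:=2\kappa^2H_k\gamma(\z)\sqrt{65/L}$. Call an estimate good if it lies within distance $R$ of $\A^k\z$. By Lemma \ref{lem:variance} and Markov's inequality, each of the $G$ independent estimates is good with probability at least $3/4$. By Hoeffding's inequality \cite{H}, more than half are good with probability at least $1-e^{-G/8}\ge1-\delta/(Km+2)$.

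On this event, the ball of a good estimate has radius at most $2R$. The ball of the retained estimate is no larger, and it contains a good estimate. The retained estimate therefore has error at most $3R$. Since $L\ge N/(2G)$ and $G\le9\ell$,
\[
3R\le6\sqrt{1170}\,\kappa^2H_k\gamma(\z)\sqrt{\ell/N}\le\nu H_k\gamma(\z).
\]
By a union bound, the hypotheses of Lemma \ref{lem:oracle} hold with probability at least $1-\delta$, with $\beta=\nu(\gamma(\x_f)+H_K\gamma(\x_0))$. That lemma gives \eqref{eq:main}.
\end{proof}

The bound involves neither $n$ nor a controllability Gramian, and the algorithm needs no bound on the size of a steering input. If several inputs reach the target, \eqref{eq:main} holds with the most favorable one. The term $\Lambda(\vv)$ on the left also bounds the effort of the computed input.

\subsection{A Lower Bound for All Control Rules}

We next construct systems for which the factor $H_k$ cannot be avoided. We view coordinates as nodes, so that column $j$ of the state matrix lists the edges leaving node $j$. As in lower bounds for Markov decision processes \cite{AMK}, a small bias is hidden in a node with a self-loop. Here that node is also replenished from a reservoir. The mass of the reservoir can grow by a factor $g$ per step, but it is spread so thinly that its Euclidean norm stays small.

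\begin{lemma}[A network that amplifies a hidden sign]\label{lem:gadget}
Let $g\ge1$, $k\ge3$ and $0<\Delta\le1/192$. Take a set of output nodes, each with a unit self-loop as its only outgoing edge. Let $\w^+$ and $\w^-$ be coordinate vectors of output nodes, up to sign. There are matrices $\A_\theta$, $\theta=\pm1$, on these nodes and $O(k(k+g)^2)$ further nodes, including an entry node $\iota$, such that:
\begin{enumerate}
\item[(i)] $\gamma(\A_\theta)\le g$, and $\|\A_\theta^r\ee_j\|\le1$ for all $j$ and all $r\ge0$.
\item[(ii)] The output part of $\A_\theta^r\ee_\iota$ is $\phi_r\Delta\w^\theta$, where $\phi_r$ depends only on $g,k,r$. Moreover, $\A_\theta^k\ee_\iota=\Delta\w^\theta$.
\item[(iii)] The two matrices differ in one column. The divergence between the laws of a sample of that column is at most $55296\,\Delta^2/h_k^2$, in either order.
\end{enumerate}
\end{lemma}

\begin{proof}
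\emph{Step 1: parameters.} Use the notation of Definition \ref{def:h}. Let $t_0\ge0$ be the least index with $a_{t_0}\ge a_{k-3}/2$, and set $\tau:=k-2-t_0\ge1$ and $\eta:=a_{t_0}^2$.

We claim that $\sum_{s\le k-3}a_s\le2\tau a_{k-3}$. If $t_0=0$, the sum has $\tau$ terms. Otherwise $a_{k-3-\tau}<a_{k-3}/2$. Since $\log a_s$ is concave in $s$, it follows that $a_{s-\tau}\le a_s/2$ for $\tau\le s\le k-3$. Summing over windows of length $\tau$ proves the claim.

We also have $a_{s+1}\le\sqrt2\,a_s$, because either $g\le2$, or $T=1$ and all $a_s$ equal one. Hence $\sigma\le(2\tau+4)a_{k-3}\le12\tau\sqrt\eta$. Together with \eqref{eq:basic} and the definition of $\eta$, this gives
\begin{equation}\label{eq:param}
\eta\tau^2g^2\ge h_k^2/144,\qquad \eta\tau\ge1/12,\qquad \eta T\le g^{t_0}.
\end{equation}
Define the bias $\alpha:=8\Delta/(\eta\tau g)$. Then $g\alpha\le96\Delta\le1/2$.

\emph{Step 2: the reservoir.} Let $\xi_t:=1/8$ for $t_0<t\le k-2$ and $\xi_t:=0$ otherwise. Put $f_t:=\xi_{t+1}-(1-\eta)\xi_t$. Thus $f_t$ vanishes outside $[t_0,k-2]$, has modulus at most $1/8$ at the two endpoints, and equals $\eta/8$ between them. Either $T=k$ or $g^T>2$, so $\sum_{r=0}^{k-1}g^{-r}\le2T$. By \eqref{eq:param},
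\begin{equation}\label{eq:budget}
\sum_t|f_t|g^{-t}\le\tfrac18g^{-t_0}(2+2\eta T)\le\tfrac12,
\qquad\sum_t|f_t|\le\tfrac k8 .
\end{equation}
Set $\mu_0:=1$, $\mu_t:=\frac12+\sum_{s\ge t}|f_s|g^{t-s}$ for $1\le t\le k-2$, and $\mu_t:=0$ for $t\ge k-1$. These definitions and \eqref{eq:budget} give
\begin{equation}\label{eq:mass}
\mu_{t+1}+|f_t|\le g\mu_t,\qquad \mu_t\ge\tfrac12,\qquad
\mu_{t+1}\le\tfrac{k+4}8\qquad(0\le t\le k-2).
\end{equation}

\emph{Step 3: the matrices.} Let $d:=\lceil(k+4+g)^2\rceil$. The further nodes are layer $0$, which is $\{\iota\}$; layers $1,\dots,k-2$ of $d$ nodes each; a hub; and two branches, labeled $+$ and $-$, of $d$ nodes each. Let $\boldsymbol\pi_t$ and $\cc^\pm$ be the uniform probability vectors on layer $t$ and on the branches, with $\boldsymbol\pi_t:=\zero$ for $t\ge k-1$. Put
\[
\cc_\theta:=\tfrac{1+\theta\alpha}2\,\cc^++\tfrac{1-\theta\alpha}2\,\cc^-,
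\]
and define
\[
\A_\theta\ee_j:=
\begin{cases}
(\mu_{t+1}\boldsymbol\pi_{t+1}+f_t\ee_\hub)/\mu_t,& j\text{ in layer }t,\\
(1-\eta)\ee_\hub+\eta g\,\cc_\theta,& j=\hub,\\
\tfrac12\big[(\alpha\pm1)\w^++(\alpha\mp1)\w^-\big],& j\text{ in branch }\pm,\\
\ee_j,& j\text{ an output node}.
\end{cases}
\]
All absolute column sums are at most $g$, where for the layers we use \eqref{eq:mass}. Direct calculation gives
\[
\A_\theta\cc_\theta=\alpha\w^\theta,\qquad\|\cc_\theta\|\le d^{-1/2}\le1/g .
\]

\emph{Step 4: proof of (i) and (ii).} A trajectory started at an output or branch node clearly has norm at most one. Starting at the hub, after $r\ge1$ steps the state is
\[
(1-\eta)^r\ee_\hub+\eta g(1-\eta)^{r-1}\cc_\theta
+g\alpha\big(1-(1-\eta)^{r-1}\big)\w^\theta .
\]
Its norm is at most $(1-\eta)^r+\eta(1-\eta)^{r-1}+1-(1-\eta)^{r-1}=1$.

Now start at a node of layer $t$, with the clock set to $t$. For $s\ge t$, let $\zeta_s:=(\xi_s-(1-\eta)^{s-t}\xi_t)/\mu_t$. Then $\zeta_t=0$ and $\zeta_{s+1}=(1-\eta)\zeta_s+f_s/\mu_t$. By induction, the state at time $s>t$ is
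\begin{equation}\label{eq:trajectory}
\frac{\mu_s}{\mu_t}\boldsymbol\pi_s+\zeta_s\ee_\hub+\eta g\,\zeta_{s-1}\cc_\theta
+\eta g\alpha\Big(\sum_{i=t}^{s-2}\zeta_i\Big)\w^\theta .
\end{equation}
We have $|\zeta_s|\le1/4$ and $\sum_i|\zeta_i|\le(\tau+1/\eta)/4$. By \eqref{eq:mass} and the choice of $d$, each of the first three terms has norm at most $1/4$. The last has norm at most $2\Delta+g\alpha/4\le1/4$. This proves (i).

For $t=0$ we have $\zeta=\xi$, so the output part has the form in (ii), with $\phi_r=(8/\tau)\sum_{i\le r-2}\xi_i$. At $s=k$ the first three terms of \eqref{eq:trajectory} vanish, and $\phi_k=1$. This proves (ii).

\emph{Step 5: proof of (iii).} Only the hub column depends on $\theta$, and its sum $1-\eta+\eta g$ does not. A sample of it falls in a branch with probability $\eta g/(1-\eta+\eta g)$. This is at most $2\eta$, since either $g\le2$ or $\eta=1$. Given that event, the branch is $+$ with probability $(1+\theta\alpha)/2$, and the node is uniform within the branch. As $\alpha\le1/2$, the divergence is at most
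\[
2\eta\alpha\log\frac{1+\alpha}{1-\alpha}\le6\eta\alpha^2
=\frac{384\Delta^2}{\eta\tau^2g^2}\le\frac{55296\,\Delta^2}{h_k^2},
\]
where the last step uses \eqref{eq:param}.
\end{proof}

A \emph{control rule} is any measurable, possibly randomized, map from the samples to an input sequence. We place no bound on the inputs it may use.

\begin{theorem}[Lower bound on the terminal error]\label{thm:lower}
Let $\rho>0$, $g\ge1$, $m,N\ge1$, $3\le k\le K-1$ and $0<\delta\le1/16$. Put
\[
\Delta:=\frac1{600}\min\Big\{1,\;h_k\sqrt{\frac{\log(m/\delta)}N}\Big\}.
\]
There is a finite family of systems of dimension $O(mk(k+g)^2)$ with the following properties.
\begin{enumerate}
\item[(i)] All members satisfy \eqref{eq:class} with $\kappa=1$. They share $\B$, $\x_0$ and $\x_f$, with $\gamma(\B)=1$, $\x_0=\zero$ and $\gamma(\x_f)=\rho^k\Delta$.
\item[(ii)] In each member, $\x_f$ is reached by an input whose only nonzero term is $\uu(K-1-k)$, with $\gamma(\uu(K-1-k))=1$.
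\item[(iii)] For every control rule that uses $N$ samples, some member satisfies
\[
\Pb\big(\|\x(K)-\x_f\|_\infty\ge\rho^k\Delta/2\big)>\delta .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For $m\ge2$, take output nodes $o_0,\dots,o_m$ and $m$ copies of the network of Lemma \ref{lem:gadget} that share only these nodes. Copy $j$ has $\w_j^+=\ee_{o_0}$ and $\w_j^-=\ee_{o_j}$. In member $i\in\{1,\dots,m\}$, copy $i$ has sign $\theta_i=+1$ and all other copies have sign $-1$. For $m=1$, take one copy with $\w_1^\pm=\pm\ee_{o_0}$, and let members $1$ and $2$ correspond to its two signs.

In both cases, let $\A$ be $\rho$ times the resulting matrix, and let $\B\ee_j$ be the coordinate vector of the entry node of copy $j$. Set $\x_0=\zero$ and $\x_f=\rho^k\Delta\,\ee_{o_0}$. Properties (i) and (ii) follow from Lemma \ref{lem:gadget}.

For any input $\uu$, the output part of $\x(K)$ is
\[
\rho^k\Delta\sum_{j=1}^mF_j\,\w_j^{\theta_j},\qquad
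F_j:=\sum_{r=0}^{K-1}\rho^{r-k}\phi_r\,\uu_j(K-1-r),
\]
and the numbers $F_j$ do not depend on the member. Let $U_i$ be the set of inputs for which $\|\x(K)-\x_f\|_\infty<\rho^k\Delta/2$ in member $i$. For $m\ge2$, membership in $U_i$ forces $F_i>1/2$ and $|F_j|<1/2$ for $j\ne i$. For $m=1$, it forces $\theta_1F_1>1/2$. Thus the sets $U_i$ are disjoint.

We finish with a standard testing argument \cite[Chapter 2]{T}. Let $P_i$ be the law of the input returned in member $i$, and suppose that $P_i(U_i)\ge1-\delta$ for all $i$. There are at least $m/2$ members other than the first, so some $i\ne1$ has $P_1(U_i)\le2\delta/m$. Data processing gives
\[
\KL(P_i\|P_1)\ge P_i(U_i)\log\frac1{P_1(U_i)}-\log2
\ge\frac{15}{16}\log\frac m{2\delta}-\log2\ge\frac7{16}\log\frac m\delta,
\]
where we used $m/\delta\ge16$. However, the two members differ in at most two columns of $\A$. By independence, data processing and Lemma \ref{lem:gadget}(iii),
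\[
\KL(P_i\|P_1)\le2N\cdot\frac{55296\,\Delta^2}{h_k^2}\le0.31\log\frac m\delta .
\]
This contradiction proves (iii).
\end{proof}

On this family, Theorem \ref{thm:upper} gives an error of at most $4\nu H_k=824H_k\sqrt{\ell/N}$. Once $N\ge h_k^2\log(m/\delta)$, Theorem \ref{thm:lower} forces an error of $H_k\sqrt{\log(m/\delta)/N}/1200$. So for $\kappa=1$ and $3\le k\le K-1$, the coefficient of each input term in \eqref{eq:main} is optimal for all $\rho$ and $g$, up to a universal constant and the ratio $\sqrt{\ell/\log(m/\delta)}$.

\subsection{Comparison between the Upper and Lower Bounds}

Fix $g$, $K$ and $m$. Call a system, of any state dimension, \emph{normalized} if \eqref{eq:class} holds with $\rho=\kappa=1$, if $\gamma(\B),\gamma(\x_0),\gamma(\x_f)\le1$, and if some input with $\sum_k\gamma(\uu(k))\le1$ reaches $\x_f$. Let $N^*(\varepsilon,\delta)$ be the least $N$ for which some control rule has terminal error at most $\varepsilon$, with probability at least $1-\delta$, on every normalized system.

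\begin{corollary}[Sample complexity of steering]\label{cor:complexity}
There are universal constants $c_1,c_2>0$ such that, for all $g\ge1$, $K\ge4$, $m\ge1$, $0<\varepsilon<1/1200$ and $0<\delta\le1/16$,
\[
c_1\frac{h_K^2}{\varepsilon^2}\log\frac m\delta
\le N^*(\varepsilon,\delta)\le
c_2\frac{h_K^2}{\varepsilon^2}\log\frac{Km}\delta .
\]
In particular, the bounds agree up to a universal constant whenever $m/\delta\ge K$.
\end{corollary}

\begin{proof}
We first note that $h_k\le\sqrt2\,h_K$ for $k\le K$. This is clear if $k=0$ or $T_k=T_K$. Otherwise $T_k=k$, so $h_k\le g\sqrt{2k}$, while $h_K\ge g\sqrt K$ by \eqref{eq:basic}. On a normalized system, Theorem \ref{thm:upper} therefore gives $\Err(\vv)\le(4+3\sqrt2)\nu h_K$. This proves the upper bound.

Next, $T_K\ge T_{K-1}$ and $a_{K-1}\le1$, so $h_K\le h_{K-1}+g\le2h_{K-1}$. The systems of Theorem \ref{thm:lower} with $\rho=1$ and $k=K-1$ are normalized. A successful rule thus requires $\Delta/2\le\varepsilon$. Since $\varepsilon<1/1200$, this means that $N\ge h_{K-1}^2\log(m/\delta)/(1200\varepsilon)^2$.
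\end{proof}

\section{Examples and Analysis}

\subsection{Dependence on the Horizon}

If $g\le2^{1/K}$, then $T=K$ and $h_K^2\asymp K$. This range contains column-stochastic matrices, for which the variance rate already follows from averaging independent walks. If $g>1$ is fixed, then $a_s=1$ for all but boundedly many $s$, so $h_K^2\sim g^2K^2$ as $K\to\infty$.

The transition occurs at $g=K^{c/K}$ with $c>0$ fixed. There $T\asymp K/\log K$, and as $K\to\infty$, with constants depending on $c$,
\[
h_K^2\asymp
\begin{cases}
K^{1+c}/\log K,& 0<c<1,\\
(K\log\log K/\log K)^2,& c=1,\\
K^2,& c>1.
\end{cases}
\]
Indeed, for $c<1$ no $a_s$ reaches one, and the geometric sum gives $\sigma\asymp\sqrt{TK^c}$. For $c\ge1$, the terms below one contribute $O(T)$, and the number of remaining terms is $K(1-\log T/(c\log K))+O(1)$.

For stable systems with $\rho<1$, we have $H_k\le gk\rho^k\le g/(1-\rho)$ for all $k\ge1$. For a given total input effort, the horizon then enters \eqref{eq:main} only through $\ell$.

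\subsection{Comparison with Uniform Averaging}

Let $K=1$ and $\A\ne\zero$, and take $\rho=\gamma(\A)$ and $g=\kappa=1$. If $\B$ is known, we may set $\Chat_0=\B$ and $\lambda_0=0$, so only two vectors need to be estimated. The proof of Theorem \ref{thm:upper} then gives, with probability at least $1-\delta$,
\[
\Err(\vv)\le\Err^*+412\big(\gamma(\x_f)+\gamma(\A)\gamma(\x_0)\big)\sqrt{\log(3/\delta)/N}
\]
for $N\ge\lceil8\log(3/\delta)\rceil$. This is the setting of \cite[Lemma 4.2]{MKM}, without its dimension-dependent constant and without sample reachability.

For longer horizons, the way in which runs are averaged matters. Consider
\[
\A=\frac1{\sqrt2}\begin{bmatrix}1&1\\1&-1\end{bmatrix},\qquad\x_0=\ee_1 .
\]
Every unforced run ends at a state of norm $2^{K/2}$, whereas $\|\A^K\x_0\|=1$. If $N$ samples of $\A$ are spent on $N/K$ independent runs, their uniform average has mean square error $K(2^K-1)/N$. With the same samples, Lemma \ref{lem:variance} applies with $\rho=\kappa=1$ and $g=\sqrt2$, and gives at most $130K^2/N$.

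\section{Conclusion}

We extended control by stochastic ensemble systems to every horizon and to unknown input matrices, without assuming sample reachability. For independent column sampling with a known growth bound, we obtained a terminal error bound that is free of the state dimension. For normalized systems and $K\ge4$, we showed that its horizon factor is necessary in the worst case over dimensions. A gap of at most $O(\log K)$ in the sample complexity remains when $K$ is much larger than $m/\delta$. We have not determined the optimal dependence on the transient bound $\kappa$, or the optimal rate in a fixed small dimension.

\begin{thebibliography}{99}
\small

\bibitem{MKM} N. Mandal, M. Khajenejad, and S. Mart\'inez, ``Control of discrete-time LTI systems using stochastic ensemble systems,'' arXiv:2304.11755, 2023.

\bibitem{LK} J.-S. Li and N. Khaneja, ``Ensemble control of linear systems,'' in \emph{IEEE Conf. on Decision and Control}, 2007.

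\bibitem{Z} E. Zuazua, ``Averaged control,'' \emph{Automatica}, vol. 50, 2014.

\bibitem{VZ} D. W. M. Veldman and E. Zuazua, ``A framework for randomized time-splitting in linear-quadratic optimal control,'' \emph{Numer. Math.}, vol. 151, pp. 495--549, 2022.

\bibitem{DMMRT} S. Dean, H. Mania, N. Matni, B. Recht, and S. Tu, ``On the sample complexity of the linear quadratic regulator,'' \emph{Found. Comput. Math.}, vol. 20, 2020.

\bibitem{SK} V. Sharma and V. Katewa, ``Minimum-energy control for stochastic linear systems: A data-driven approach with finite-sample guarantees,'' arXiv:2610.27599, 2026.

\bibitem{TZMMP} A. Tsiamis, I. Ziemann, M. Morari, N. Matni, and G. J. Pappas, ``Learning to control linear systems can be hard,'' arXiv:2205.14035, 2022.

\bibitem{FL} G. E. Forsythe and R. A. Leibler, ``Matrix inversion by a Monte Carlo method,'' \emph{Math. Tables Aids Comput.}, vol. 4, 1950.

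\bibitem{BTA} G. H. Booth, A. J. W. Thom, and A. Alavi, ``Fermion Monte Carlo without fixed nodes: A game of life, death, and annihilation in Slater determinant space,'' \emph{J. Chem. Phys.}, vol. 131, 2009.

\bibitem{WW} J. Weare and R. J. Webber, ``Randomly sparsified Richardson iteration: A dimension-independent sparse linear solver,'' arXiv:2309.17270, 2023.

\bibitem{AMK} M. G. Azar, R. Munos, and B. Kappen, ``On the sample complexity of reinforcement learning with a generative model,'' arXiv:1206.6461, 2012.

\bibitem{LWCC} G. Li, Y. Wei, Y. Chi, and Y. Chen, ``Breaking the sample size barrier in model-based reinforcement learning with a generative model,'' arXiv:2005.12900, 2020.

\bibitem{HNTW} D. Huang, J. Niles-Weed, J. A. Tropp, and R. Ward, ``Matrix concentration for products,'' arXiv:2003.05437, 2020.

\bibitem{XCM} H. Xu, C. Caramanis, and S. Mannor, ``Robust regression and Lasso,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, 2010.

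\bibitem{RT} M. Rosenbaum and A. B. Tsybakov, ``Sparse recovery under matrix uncertainty,'' \emph{Ann. Statist.}, vol. 38, 2010.

\bibitem{NY} A. S. Nemirovsky and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{HS} D. Hsu and S. Sabato, ``Loss minimization and parameter estimation with heavy tails,'' \emph{J. Mach. Learn. Res.}, vol. 17, 2016.

\bibitem{H} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol. 58, 1963.

\bibitem{T} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\end{thebibliography}

\end{document}
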